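\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\KL}{\operatorname{KL}}

\title{Bandit Learning in Matching Markets:\\ Statistical and Computational Limits of Explore-Then-Commit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Matching platforms often have to learn what their participants want before they can match them well. Hosseini and Zhang showed that Explore-Then-Commit (ETC) finds the utilitarian-optimal stable matching of $N$ agents and $N$ arms after sampling every pair $\tilde O(1/\Delta^2+N^2/\delta^2)$ times, where $\Delta$ is the preference gap and $\delta$ is the welfare gap. In this paper, we determine how far this bound can be improved. With unrestricted computation, $\Theta((1/\Delta^2+N/\delta^2)\log(N/\alpha))$ samples per pair are necessary and sufficient for error probability $\alpha$, which saves a factor of $N$. In polynomial time, $N^{2-\epsilon}/\delta^2$ samples per pair do not suffice for any $\epsilon>0$, assuming that noisy XOR equations are hard to solve. The problem thus has a statistical--computational gap of $N^{1-o(1)}$, although with known utilities it is a minimum cut problem. Finally, we show that their bound for the Rawlsian objective needs a corrected gap, with which it is tight.
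\end{abstract}

\section{Introduction}

Two-sided matching markets assign students to schools, doctors to hospitals, and workers to tasks. The basic requirement is \emph{stability}: no two participants should both gain by leaving their partners for each other \cite{GS}. A market can have exponentially many stable matchings, and a natural choice among them is the \emph{utilitarian-optimal} one, which maximizes the total utility of both sides. When utilities are known, it is found by one minimum cut computation \cite{ILG}.

Hosseini and Zhang \cite{HZ} studied how to learn this matching from bandit feedback. Their algorithms explore in round-robin \emph{sweeps}, each of which samples all $N^2$ pairs once, and then commit to the optimum for the sample averages. We call this the \emph{plug-in} rule. Let $\Delta$ be the smallest difference between two utilities of one participant, and let $\delta$ be the welfare difference between the two best stable matchings. By \cite[Theorem 3]{HZ}, the plug-in rule errs with probability at most $\alpha$ after
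\begin{equation}\label{eq:HZ}
O\big((1/\Delta^2+N^2/\delta^2)\log(N/\alpha)\big)
\end{equation}
sweeps. The factor $N^2$ comes from estimating every utility to within $\delta/(4N)$. The welfare of any one matching can be estimated to within $\delta$ from $O(N/\delta^2)$ sweeps, so we ask which rate is the true one. The following example shows what is at stake.

\begin{example}\label{ex:intro}
Split a market into blocks of two agents and two arms. Each block is \emph{off} or \emph{on}, according to how its members are paired. Suppose that stability allows a block to be on only if a special block, the gate, is on. Switching the gate on costs $\delta$, and the other switches do not change welfare. The optimum leaves everything off.

After $t$ sweeps, about half of the blocks appear to gain about $1/\sqrt t$ each. The plug-in rule adds up these gains and opens the gate unless $t\gtrsim N^2/\delta^2$. Yet a matching with an open gate cannot beat all others by $\delta$, because switching one more block changes almost nothing. A rule that uses the gap can reject it much earlier.
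\end{example}

\paragraph{Our contributions.}
We show that the gap can be exploited in every market, but that doing so is computationally hard.
\begin{itemize}
\item The optimal number of sweeps is $\Theta((1/\Delta^2+N/\delta^2)\log(N/\alpha))$ (Theorems~\ref{thm:lower} and~\ref{thm:upper}). For $\alpha\le1/N$, adaptive exploration can save only a constant factor in the worst case. The main tool is a structural lemma: if welfare differences are known to within $K\delta$, then the status of $4K$ suitable rotations determines the optimum.
\item Under the noisy XOR assumption, no polynomial-time rule can replace $N^2$ in \eqref{eq:HZ} by $N^{2-\epsilon}$, even if it is told all rankings (Theorem~\ref{thm:hard}). For the plug-in rule, $N^2$ is necessary unconditionally (Example~\ref{ex:plugin}).
\item For the Rawlsian objective, no bound in terms of the cross-side gap of \cite{HZ} is possible. We correct the gap and obtain a tight bound (Section~\ref{sec:maximin}).
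\end{itemize}
For instance, when $\Delta=\delta=1/(4N)$ and $\alpha$ is a small constant, the answer is $\Theta(N^3\log N)$ sweeps in general and, under the assumption, $N^{4\pm o(1)}$ in polynomial time. All our results concern the length of exploration; we do not study regret.

\subsection{Related Work}

Bandit learning in matching markets goes back to Das and Kamenica \cite{DK} and Liu, Mania and Jordan \cite{LMJ}. Sample complexity has been studied for finding some stable matching \cite{HRZ}, the agent-optimal stable matching \cite{AGD}, and a unique stable matching \cite{PBJ}. These targets depend only on rankings, so the welfare gap plays no role in them. To our knowledge, \eqref{eq:HZ} is the best previous bound for finding the utilitarian optimum by ETC.

Once rankings are known, our task is a combinatorial pure exploration problem \cite{CGLQW,CK}. A union bound over exponentially many stable matchings gives $N^2/\delta^2$ again. We avoid it by a counting result in the spirit of the bound on near-minimum cuts \cite{KS}. The difference is that near-optimal stable matchings can be exponentially many, and we count only those that can be made optimal \emph{with a margin}. Recovery of an optimum from noisy weights has also been studied under perturbation stability \cite{LRSV}.

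Our hardness proof starts from the noisy XOR problem \cite{Feige,Alek}. It uses a function whose approximate degree is much larger than its certificate complexity; Bun and Thaler \cite{BT17} give nearly optimal separations of this kind. Other borrowed techniques are credited where we use them.

\section{Preliminary}

\paragraph{Problem setup.}
There are $N\ge2$ agents $a_i$ and $N$ arms $b_j$, with utilities $\mu_{a_i,b_j},\mu_{b_j,a_i}\in[0,1]$ that induce strict rankings. For a matrix $x\in\R^{N\times N}$ and a perfect matching $m$, let $x(m)$ be the sum of the entries of $x$ on $m$. The welfare of $m$ is $w(m)$, where $w_{ij}=\mu_{a_i,b_j}+\mu_{b_j,a_i}$. Similarly, the weight of a set is the sum of the weights of its elements. Norms and distances are Euclidean unless marked otherwise.

\paragraph{Stable matching.}
A matching is stable if no agent and arm prefer each other to their partners. Let $\mathcal M$ be the set of stable matchings. We use the following description of it \cite{IL,ILG,GI}. The rankings determine a set $V$ of at most $N(N-1)/2$ \emph{rotations}, and a bijection $m\mapsto X_m$ from $\mathcal M$ onto a family of subsets of $V$ that is closed under union and intersection. For every matrix $x$ there are weights on $V$ such that $x(m)$ is a constant plus the weight of $X_m$.

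\paragraph{Gaps.}
The class $\mathcal I(N,\Delta,\delta)$ consists of the markets with two properties. Any two utilities of one participant differ by at least $\Delta$. Some $m^*\in\mathcal M$ satisfies $w(m^*)\ge w(m)+\delta$ for all other $m\in\mathcal M$. The class is empty unless $\Delta\le1/(N-1)$, and we assume $\Delta\le1/(4N)$ throughout. We also assume $0<\alpha\le1/8$, and write
\[
H=1/\Delta^2+N/\delta^2 .
\]

\paragraph{Rewards and bandits.}
In each round, the learner chooses a matching and observes the utility of every matched participant plus noise. Noise terms are independent across participants and rounds, and satisfy $\E e^{s\xi}\le e^{s^2/2}$ for all $s$. (The bound \eqref{eq:HZ} does not use independence across participants, while Theorem~\ref{thm:upper} does.) All lower bounds use standard Gaussian noise. A sweep takes $N$ rounds and counts as $N^2$ samples in \cite{HZ}. A \emph{commit rule} is a possibly randomized map from the observations of $t$ sweeps to a matching.

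\section{Learning Utilitarian-Optimal Stable Matching}

In this section, we first prove a lower bound that holds regardless of computation. We then prove the structural lemma, and use it to design a commit rule that attains the bound.

\subsection{Lower Bound}

The proof is a standard change of measure. Its second family is a serial dictatorship, as in \cite{SBS}.

\begin{theorem}\label{thm:lower}
To output $m^*$ with probability at least $1-\alpha$ on every market in $\mathcal I(N,\Delta,\delta)$, a commit rule needs $\Omega(H\log(N/\alpha))$ sweeps, and an arbitrary adaptive algorithm needs $\Omega(NH\log(1/\alpha))$ rounds.
\end{theorem}

\begin{proof}
We give two families. Each has a base market and $N-1$ alternatives, with $N$ different optima.

For the first family, suppose $\delta\le N\Delta$. With indices modulo $N$ and $0\le k<N$, let $\mu_{a_i,b_{i+k}}=1/2-2k\Delta$ and $\mu_{b_{i+k},a_i}=2k\Delta$. Call $k$ the shift of this pair. Agents prefer small shifts and arms prefer large ones, so the matching $m_k$ with all shifts equal to $k$ is stable. There are no other stable matchings. Indeed, let $a_i$ have the largest shift $k\ge1$ in a stable matching. Since $(a_i,b_{i+k-1})$ does not block, $b_{i+k-1}$ has shift $k$. Thus $a_{i-1}$ has shift $k$, and by induction all agents do.

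All $m_k$ have equal welfare. For the base market, add $\delta/(2N)$ to the $2N$ utilities of $m_0$. For alternative $k\ge1$, also add $\delta/N$ to those of $m_k$. These markets lie in $\mathcal I(N,\Delta,\delta)$. Put $\iota=\delta^2/N$.

In the second family, every arm has utility $i\Delta$ for $a_i$, so the stable matching is unique. In the base market, each agent has utilities $\Delta,2\Delta,\dots,N\Delta$, and each $a_i$ with $i\ge2$ ranks $b_i$ first and $b_1$ second. Alternative $i\ge2$ raises $\mu_{a_i,b_1}$ by $2\Delta$, which gives $b_1$ to $a_i$. Put $\iota=2\Delta^2$.

In either family, let $P_0$ and $P_k$ be the laws of the history in the base market and in alternative $k$. One round contributes at most $\iota$ to $\sum_k\KL(P_0\|P_k)$. After $T$ rounds, some $k$ therefore has $\KL(P_0\|P_k)\le T\iota/(N-1)$. The Bretagnolle--Huber inequality \cite[Theorem 14.2]{LS} requires this divergence to be at least $\log(1/(4\alpha))$.

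After $t$ sweeps, $\KL(P_k\|P_0)=t\iota$ for every $k$. The optimum of some alternative $k$ is output with probability at most $\alpha/(N-1)$ under $P_0$, and at least $1-\alpha$ under $P_k$. Data processing gives
\[
t\iota\ge(1-\alpha)\log\frac{N-1}{\alpha}-\log2\ge\frac12\log\frac{N-1}{\alpha}.
\]
Take the better of the two families. If $\delta>N\Delta$, then $H\le2/\Delta^2$ and the second suffices.
\end{proof}

\subsection{Pinning the Optimal Stable Matching}

If every welfare difference is estimated with error below $\delta$, the estimated optimum is correct. The next lemma describes what survives when the error is $K$ times larger.

\begin{lemma}[Pinning]\label{lem:pin}
Let $\mathcal L$ be a family of subsets of a finite set $V$, closed under union and intersection, and let $w,x\in\R^V$. Suppose that $S\in\mathcal L$ satisfies $w(S)\ge w(X)+\delta$ for all other $X\in\mathcal L$, and that
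\[
(w-x)(X)-(w-x)(X')\le K\delta\qquad\text{for all }X,X'\in\mathcal L .
\]
Then there is $U\subseteq V$ with $|U|\le4K$ such that $S$ is the unique maximizer of $x$ over $\{X\in\mathcal L:X\cap U=S\cap U\}$.
\end{lemma}

\begin{proof}
The family $\mathcal Q=\{S\setminus X:X\in\mathcal L\}$ contains $\emptyset$ and is closed under union and intersection. Since $S\cap X\in\mathcal L$, every nonempty $Q\in\mathcal Q$ has $w(Q)\ge\delta$. On $\mathcal Q$, define
\[
z(Q)=\max\{(w-x)(Q'):Q'\in\mathcal Q,\ Q'\subseteq Q\},\qquad G(Q)=z(Q)-w(Q)/2 .
\]
The function $z$ is monotone and takes values in $[0,K\delta]$. It is supermodular, as one sees by taking the union and intersection of two maximizers. Hence $G$ is supermodular.

Call a nonempty $Q\in\mathcal Q$ \emph{bad} if $w(Q)\le z(Q)$. Every nonempty $Q\in\mathcal Q$ with $x(Q)\le0$ is bad. We will meet all bad sets with $2K$ elements, using the potential
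\[
\Phi(U)=\max\{G(Q):Q\in\mathcal Q,\ Q\cap U=\emptyset\}\in[0,K\delta].
\]
It suffices to show that if a bad set avoids $U$, then $\Phi(U\cup\{e\})\le\Phi(U)-\delta/2$ for some $e$.

Let $Q$ be an inclusion-minimal bad set avoiding $U$. Then $G(Q)\ge z(Q)/2\ge\delta/2$. Every proper subset $Q'\in\mathcal Q$ of $Q$ has $G(Q')\le z(Q')/2$ by minimality, so
\begin{equation}\label{eq:sub}
G(Q')\le G(Q)\qquad\text{for all }Q'\in\mathcal Q\text{ with }Q'\subseteq Q .
\end{equation}
Suppose that no $e\in Q$ works. Then for each $e\in Q$ there is $Q_e\in\mathcal Q$ avoiding $U\cup\{e\}$ with $G(Q_e)>\Phi(U)-\delta/2$. As $Q_e\cup Q$ avoids $U$, supermodularity gives
\begin{equation}\label{eq:large}
G(Q_e\cap Q)\ge G(Q_e)+G(Q)-\Phi(U)>G(Q)-\delta/2\ge0 .
\end{equation}
The sets $Q_e\cap Q$ are thus nonempty, but have no common element. Choose a minimal subfamily $A_1,\dots,A_k$ with empty intersection, so that $k\ge2$. Let $Z_i\in\mathcal Q$ consist of the elements that lie in at least $i$ of these sets. Then $Z_k=\emptyset$, and $Z_{k-1}$ is the disjoint union of the $k$ nonempty sets $\bigcap_{i\ne j}A_i\in\mathcal Q$. Hence $w(Z_{k-1})\ge k\delta$, and
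\[
G(Z_{k-1})\le z(Q)-k\delta/2\le2G(Q)-k\delta/2 .
\]
Repeatedly replacing two incomparable sets by their union and intersection turns the $A_i$ into the $Z_i$, and never decreases the sum of $G$. With \eqref{eq:sub}, this gives
\[
\sum_{i=1}^kG(A_i)\le\sum_{i=1}^kG(Z_i)\le(k-2)G(Q)+2G(Q)-k\delta/2=k\big(G(Q)-\delta/2\big),
\]
which contradicts \eqref{eq:large}.

Apply the same argument to $\{X\setminus S:X\in\mathcal L\}$ with weights $-w$ and $-x$, and let $U$ be the union of the two sets obtained. If $X\ne S$ agrees with $S$ on $U$, then $x(S\setminus X)>0$ unless $S\setminus X=\emptyset$, and $x(X\setminus S)<0$ unless $X\setminus S=\emptyset$. Therefore $x(S)>x(X)$.
\end{proof}

For $m\in\mathcal M$, define the convex set
\[
W_m=\{y\in\R^{N\times N}:y(m)\ge y(m')+\delta\text{ for all }m'\in\mathcal M\setminus\{m\}\}.
\]

\begin{lemma}[Counting]\label{lem:count}
For every matrix $x$ and integer $K\ge1$, at most $N^{8K}$ stable matchings $m$ satisfy $\dist(x,W_m)\le K\delta/\sqrt{2N}$.
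\end{lemma}

\begin{proof}
The indicator matrices of two matchings are at distance at most $\sqrt{2N}$. So Lemma~\ref{lem:pin} applies to $x$ and its nearest point in $W_m$. Given $x$, the matching $m$ is then determined by at most $4K$ rotations and their membership in $X_m$. There are at most $(2|V|+1)^{4K}\le N^{8K}$ such descriptions.
\end{proof}

\subsection{List-Shrinking ETC Algorithm}

By Lemma~\ref{lem:count}, a point close to $W_{m^*}$ yields a short list that contains $m^*$. We now show that a short list yields a closer point. This point need not be close to $w$, which is why the dimension does not appear in the bound. The proof combines projections, as in Blackwell's approachability \cite{Bla}, with a second-order exponential update, as in \cite{KvE}.

\begin{lemma}[Estimation]\label{lem:est}
Let $C_1,\dots,C_M$ be nonempty closed convex subsets of a compact convex set $B$ of diameter at most $1$. Let $w\in C_{i^*}$, where $w$ and $i^*$ are unknown. Suppose that $Y_1,\dots,Y_s$ are independent and $\E\exp\langle Y_j-w,v\rangle\le\exp\|v\|^2$ for all $v$. Then there is an estimator $\bar x\in B$ such that, with probability at least $1-\alpha$,
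\[
\dist(\bar x,C_{i^*})^2\le24\log(M/\alpha)/s .
\]
\end{lemma}

\begin{proof}
Put $q_1(i)=1$ and $\eta=1/6$. At step $j$, let $x_j$ minimize $\sum_iq_j(i)\dist(x,C_i)^2$ over the whole space. We may take $x_j\in B$, since projecting onto $B$ increases no term. Let $v_{ji}$ be the vector from $x_j$ to its nearest point in $C_i$. The gradient vanishes at $x_j$, so $\sum_iq_j(i)v_{ji}=0$. Update
\[
q_{j+1}(i)=q_j(i)F_{ji},\qquad F_{ji}=\exp\big(\eta\langle Y_j-x_j,v_{ji}\rangle-2\eta^2\|v_{ji}\|^2\big).
\]
Write $g_{ji}=\langle w-x_j,v_{ji}\rangle$, so that $|g_{ji}|\le\|v_{ji}\|\le1$. Let $\E_j$ denote expectation given $Y_1,\dots,Y_{j-1}$. Since $e^{y-y^2}\le1+y$ for $y\ge-1/2$,
\[
\E_jF_{ji}\le\exp(\eta g_{ji}-\eta^2\|v_{ji}\|^2)\le1+\eta g_{ji}.
\]
As $\sum_iq_j(i)g_{ji}=0$, the total weight is a supermartingale. Hence $\E q_{s+1}(i^*)\le M$.

Because $w\in C_{i^*}$, the projection inequality gives $g_{ji^*}\ge\|v_{ji^*}\|^2$. Therefore
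\[
\E_jF_{ji^*}^{-1}\le\exp\big((3\eta^2-\eta)\|v_{ji^*}\|^2\big)=\exp(-\|v_{ji^*}\|^2/12).
\]
With $Z=\sum_j\|v_{ji^*}\|^2$, it follows that $\E[e^{Z/12}/q_{s+1}(i^*)]\le1$. Cauchy--Schwarz gives $\E e^{Z/24}\le\sqrt M$, so $Z\le24\log(M/\alpha)$ with probability at least $1-\alpha$. Let $\bar x$ be the average of the $x_j$. By convexity, $\dist(\bar x,C_{i^*})^2\le Z/s$.
\end{proof}

\paragraph{Algorithm description.}
Let $r_j=2^{j-1}\delta/\sqrt{2N}$, and let $J\ge0$ be the least integer with $r_J\ge1$. The commit rule splits the sweeps into batches of fixed sizes and proceeds as follows.
\begin{enumerate}
\item From $\lceil32\Delta^{-2}\log(8N^2/\alpha)\rceil$ sweeps, compute sample averages. Use their rankings to define $\mathcal M$. Let $x_J$ be the resulting estimate of $w$, and let $B=\{y:\|y-x_J\|_\infty\le\Delta/2\}$.
\item For $j=J,\dots,1$, list the $m\in\mathcal M$ with $\dist(x_j,W_m\cap B)\le r_j$, and stop with an arbitrary answer if there are none. Obtain $x_{j-1}$ by applying Lemma~\ref{lem:est} to the listed sets $W_m\cap B$, with error probability $\alpha/2^{j+1}$ and
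\[
s_j=\Big\lceil24\,r_{j-1}^{-2}\log\big(2^{j+1}N^{2^{j+2}}/\alpha\big)\Big\rceil
\]
new sweeps.
\item Output a maximizer of $x_0(m)$ over $m\in\mathcal M$.
\end{enumerate}

\subsection{Analysis}

\begin{theorem}\label{thm:upper}
The list-shrinking rule uses $O(H\log(N/\alpha))$ sweeps. On every market in $\mathcal I(N,\Delta,\delta)$, it outputs $m^*$ with probability at least $1-\alpha$.
\end{theorem}

\begin{proof}
With probability at least $1-\alpha/2$, all $2N^2$ averages in Step 1 are within $\Delta/4$ of their means. Then the rankings are correct and $w\in W_{m^*}\cap B$. The diameter of $B$ is $N\Delta\le1$. Adding the two rewards of each pair in a sweep gives an observation $Y$ as in Lemma~\ref{lem:est}.

We maintain the inequality $\dist(x_j,W_{m^*}\cap B)\le r_j$, which holds for $j=J$. If it holds for some $j\ge1$, then the list contains $m^*$, and has at most $N^{2^{j+2}}$ members by Lemma~\ref{lem:count}. Lemma~\ref{lem:est} then gives the inequality for $j-1$, except with probability $\alpha/2^{j+1}$. These probabilities sum to at most $\alpha/2$. At $j=0$, the inequality implies $x_0(m^*)-x_0(m)\ge\delta-r_0\sqrt{2N}=\delta/2$ for every other $m\in\mathcal M$, so the output is $m^*$.

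Finally, $s_j\le1+O(2^{-j}N\delta^{-2}\log(N/\alpha))$ and $J=O(1+N/\delta^2)$. Summing over $j$ proves the bound.
\end{proof}

\section{Learning in Polynomial Time}

The lists used above can be superpolynomially long. In this section, we show that no efficient rule comes close to Theorem~\ref{thm:upper}. We first reduce the construction of markets to that of weighted directed graphs. We then build a graph of constant size whose optimum encodes its input, although its weights are uncorrelated with any few input bits. Many copies of this graph form the hard market.

\subsection{Markets from Directed Graphs}

A set $X$ of vertices is \emph{closed} if $f\in X$ and $f\to g$ imply $g\in X$. The next lemma is a cardinal version of the realization theorem of Irving and Leather \cite{IL}.

\begin{lemma}\label{lem:market}
Given an acyclic digraph on $N/2$ vertices with weights $|\omega_f|\le1/8$, there is a market of size $N$ with within-participant gaps at least $1/(4N)$ whose stable matchings correspond bijectively to the closed sets. The welfare of $X$ is a constant plus $\omega(X)$. The rankings do not depend on $\omega$. For each $f$, one utility equals $3/4+\omega_f$, and no other utility depends on $\omega$.
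\end{lemma}

\begin{proof}
For each vertex $f$, create agents $a_f,a'_f$ and arms $b_f,b'_f$ whose lists begin as follows, with the sets in braces in any order:
\begin{align*}
a_f&:\ b_f\succ\{b_g:f\to g\}\succ b'_f, & b_f&:\ a'_f\succ\{a_e:e\to f\}\succ a_f,\\
a'_f&:\ b'_f\succ b_f, & b'_f&:\ a_f\succ a'_f .
\end{align*}
Space the utilities of each displayed list evenly from $3/4$ down to $1/2$, and continue the list in steps of $1/(2N)$. Then add $\omega_f$ to $\mu_{b'_f,a_f}$. Say that $f$ is \emph{off} if $a_fb_f$ and $a'_fb'_f$ are matched, and \emph{on} if $a_fb'_f$ and $a'_fb_f$ are. Switching $f$ on changes welfare by $\omega_f$.

The all-off matching gives every agent its first choice, and the all-on matching does the same for arms. The optimal stable matching for one side is pessimal for the other \cite{GI}. So in a stable matching, everyone has a partner from the displayed list. If $a'_f$ has $b_f$, then $b'_f$ has $a_f$, and $f$ is on. For every remaining $f$, agent $a'_f$ has $b'_f$, and $a_f$ has some $b_g$ with $g=f$ or $f\to g$. This defines a permutation of the remaining vertices, which is the identity by acyclicity. Thus every vertex is on or off. Such a matching can be blocked only by a pair $(a_f,b_g)$ with $f\to g$, and this pair blocks exactly when $f$ is on and $g$ is off.
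\end{proof}

\begin{example}\label{ex:plugin}
We can now make Example~\ref{ex:intro} precise. Let $\Delta=\delta=1/(4N)$. Take a gate of weight $-\delta$, and $N/2-1$ vertices of weight $0$ with arcs to the gate. After $t=\lfloor N^2/(50\delta^2)\rfloor$ sweeps, the estimated rankings are correct with probability $1-o(1)$. The errors in the vertex weights are independent Gaussians of variance $8/t\ge(20\delta/N)^2$. By the law of large numbers, their positive parts sum to more than $3\delta$ with probability $1-o(1)$, while the error at the gate is $o(\delta)$. So the plug-in rule fails with probability $1-o(1)$.
\end{example}

\subsection{A Gadget That Hides Its Input}

We view a set $P$ of $\{0,1\}$-valued functions as a digraph, with an arc $f\to g$ whenever $f\ne g$ and $f\le g$ pointwise. For each input $x$, the set $S_x=\{f\in P:f(x)=1\}$ is closed.

\begin{lemma}[Gadget]\label{lem:gadget}
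For every $\lambda$ there are positive integers $C,D,d$ with $\lambda C\le D<d$, a set $P$ of $\{0,1\}$-valued functions on $\{\pm1\}^d$, a proper subset of $P$ whose members are called \emph{anchors}, and weights $u_x\in\mathbb Q^P$ for $x\in\{\pm1\}^d$, such that:
\begin{enumerate}
\item[(a)] The map $x\mapsto S_x$ is injective, and each anchor depends on at most $C$ bits.
\item[(b)] If $f(x)=1$, some anchor $g\le f$ has $g(x)=1$. If $f(x)=0$, some anchor $g\ge f$ has $g(x)=0$.
\item[(c)] $u_x(S_x)\ge u_x(X)+1$ for every closed $X\ne S_x$.
\item[(d)] For an anchor $f$, the function $x\mapsto u_x(f)$ is constant. For every other $f$, its Fourier coefficients of degrees $1,\dots,D$ vanish.
\end{enumerate}
\end{lemma}

We obtain the weights by duality from a lower bound on polynomial degree. A function of a string has \emph{degree} at most $D$ if it is a sum of functions that each read at most $D$ positions. A \emph{collision} is a pair of positions that hold the same symbol. We use two known facts.
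\begin{enumerate}
\item[(F1)] \cite{AS,Amb} Consider strings of length $n$ over an alphabet of size at least $n$. A $[0,1]$-valued function that is at least $2/3$ on collision-free strings and at most $1/3$ on the others has degree $\Omega(n^{2/3})$.
\item[(F2)] \cite{NS} A function $Q:\{0,1\}^n\to[-1,1]$ with $Q(0)=1$ and $Q(z)\le1/2$ for all $z\ne0$ has degree $\Omega(\sqrt n)$.
\end{enumerate}
Step 4 below follows the dual composition method of Sherstov \cite{She} and Bun and Thaler \cite{BT15}, with a growth argument in the style of Beigel \cite{Bei}.

\begin{proof}
\emph{Step 1: the functions.}
Let $n$ be a large power of two, and let $\Sigma$ be an alphabet of size $4n^2$. An input consists of blocks $B_0,\dots,B_n$, each with $2n$ positions that hold symbols of $\Sigma$. We encode each symbol by $\log_2|\Sigma|$ bits. For a set $I$ of positions in one block, let $g_I$ indicate that $I$ contains a collision. For $\mathbf I=(I_0,\dots,I_n)$ with $I_i\subseteq B_i$ and $|I_i|\ge2$, let $h_{\mathbf I}=\bigwedge_ig_{I_i}$.

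Let $\mathcal G$ be the group generated by renaming the symbols at a single position, permuting positions within a block, and permuting blocks. Let $P$ consist of the functions $g_{B_0}\circ\gamma$, called \emph{clauses}, and the functions $h_{\mathbf I}\circ\gamma$, for $\gamma\in\mathcal G$. Call $h_{\mathbf I}\circ\gamma$ a \emph{term} if all $|I_i|=2$. The anchors are the terms and clauses. They read at most $C=2(n+1)\log_2|\Sigma|=O(n\log n)$ bits.

We check (b) for $\gamma$ the identity, which suffices. If $h_{\mathbf I}(x)=1$, choosing one collision in each $I_i$ gives a true term below it. If $g_{B_0}(x)=1$, choose a collision in $B_0$, and make a pair collide in every other block by renaming. If $h_{\mathbf I}(x)=0$, some $I_i$ is collision-free. Rename symbols on $B_i\setminus I_i$ so that all of $B_i$ is collision-free at $x$. This gives a false clause above $h_{\mathbf I}$. A false clause serves as its own anchor.

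If $x$ and $x'$ differ at a position, some renaming at that position makes it collide with a second position of its block in $x$ but not in $x'$. Extend this pair to a term that is true at $x$. The term is false at $x'$, which proves (a).

\emph{Step 2: duality.}
Let $\mathcal O$ be the set of families $(u_x)_x$ for which each $S_x$ is the unique heaviest closed set under $u_x$. This is an open convex cone, and it contains $u_x(f)=2f(x)-1$. Let $\mathcal E$ be the rational subspace in which $u_x(f)$ is constant in $x$ for anchors, and orthogonal to all mean-zero functions of degree at most $D$ for other $f$. Means are taken over a uniform input. If $\mathcal O$ meets $\mathcal E$, then a rational point of the intersection, suitably scaled, satisfies (c) and (d).

Suppose that $\mathcal O\cap\mathcal E=\emptyset$. We will show that $D=\Omega(n^{7/6})$. This proves the lemma, because we can then take $D=\lceil\lambda C\rceil$ with $n$ large.

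By separation, some nonzero $p=(p_f(x))\in\mathcal E^\perp$ has $\langle p,u\rangle\le0$ on the closure of $\mathcal O$. Every $p_f$ has mean zero, and has degree at most $D$ unless $f$ is an anchor. The set $S_x$ is a heaviest closed set for the unit vector $e_f$ if $f(x)=1$, for $-e_f$ if $f(x)=0$, and for $e_f-e_g$ if $f\le g$ and $f(x)=g(x)$. Hence
\begin{gather}
p_f(x)\le0\ \text{ if }f(x)=1,\qquad p_f(x)\ge0\ \text{ if }f(x)=0,\label{eq:sign}\\
p_f(x)\le p_g(x)\ \text{ if }f\le g\text{ and }f(x)=g(x).\label{eq:mono}
\end{gather}
Averaging over $\mathcal G$ preserves all these properties, and by \eqref{eq:sign} it leaves $p$ nonzero. So we may assume $p_{f\circ\gamma}=p_f\circ\gamma$. In particular, $p_f$ is invariant under every $\gamma$ that fixes $f$.

\emph{Step 3: bounds on $p$.}
By symmetry, $p_g(x)$ has one value $a\ge0$ for all clauses $g$ and inputs $x$ with $g(x)=0$. Every function that is false at $x$ lies below a false clause. So \eqref{eq:sign} and \eqref{eq:mono} give $p_f\le a$ everywhere, for every $f$. If $a=0$, the zero means force $p=0$. We may therefore scale so that $a=1$.

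A random block is collision-free with probability more than $1/2$. Since $p_{g_{B_0}}$ has mean zero and depends only on $B_0$, it is at most $-1$ for some content of $B_0$, which must contain a collision. Fix this content. Reserve $n$ symbols, and write them once each in the last $n$ positions of every other block. Fill the first $n$ positions of $B_i$ with a string $y_i$ over the unreserved symbols. With $h=\bigwedge_ig_{B_i}$, let $F(y_1,\dots,y_n)$ be the value of $-p_h$ at this input. Then $F$ is symmetric in the $y_i$ and has degree at most $D$. We claim that
\begin{equation}\label{eq:F}
1\le F\le12^n\ \text{ if every $y_i$ has a collision},\qquad-1\le F\le0\ \text{ otherwise}.
\end{equation}
The second case follows from \eqref{eq:sign} and $p_h\le1$. In the first case, $p_h\le p_{g_{B_0}}\le-1$ by \eqref{eq:mono}.

For the remaining bound, let $I_0$ be a collision in $B_0$. For $i\ge1$, let $I_i$ consist of one collision in $y_i$ and the $n$ reserved positions. Then $h_{\mathbf I}\le h$ and both are true, so $p_h\ge p_{h_{\mathbf I}}$ at our input. By symmetry, $p_{h_{\mathbf I}}$ is constant on the inputs in which each $I_i$ contains exactly one collision, and ours is one of them. For $i\ge1$, a random $I_i$ contains exactly one collision with probability
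\[
\binom{n+2}{2}\frac1{4n^2}\prod_{j=1}^n\Big(1-\frac j{4n^2}\Big)\ge\frac18\cdot\frac34>\frac1{11}.
\]
These inputs therefore have total probability at least $11^{-n}/(4n^2)\ge12^{-n}$. Since $p_{h_{\mathbf I}}\le1$ and its mean is zero, its value on them is at least $-12^n$. This proves \eqref{eq:F}.

\emph{Step 4: the degree of $F$.}
Let $\tau=1/288$. Lemma~\ref{lem:ed} in the appendix, a dual form of (F1), gives distributions $\pi,\pi'$ on strings with a collision and $\pi_0$ on collision-free strings. They are such that $\pi$ and $\bar\pi=(1-\tau)\pi_0+\tau\pi'$ give the same expectation to every function of degree at most $D_0=\Omega(n^{2/3})$.

Let $\Psi(j)$ be the expectation of $F$ when $j$ of the strings are drawn from $\pi'$ and the others from $\pi$, independently. By \eqref{eq:F}, $1\le\Psi(j)\le12^n$. Choose $j\in\{0,\dots,n\}$ to maximize $\Psi(j)/144^j$. Comparison with $\Psi(0)$ shows that $j\le n/2$. Also, $\Psi(j+s)\le144^s\Psi(j)$ for $0\le s\le n-j$.

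For $z\in\{0,1\}^{n-j}$, draw the first $j$ strings from $\pi'$. Draw the $i$-th remaining string from $\pi$ if $z_i=0$, and from $\bar\pi$ if $z_i=1$. Let $Q(z)=\E F/\Psi(j)$, so that $Q(0)=1$. If $z$ has $s\ge1$ ones, the event that every string has a collision contributes $\tau^s\Psi(j+s)/\Psi(j)\in[0,2^{-s}]$ to $Q(z)$. By \eqref{eq:F}, its complement contributes a number in $[-1,0]$. Thus (F2) gives $\deg Q=\Omega(\sqrt n)$.

Finally, write $F$ as a linear combination of products of at most $D$ single-position indicators. The expectation of each product factors over the strings, and a factor depends on $z_i$ only if it reads more than $D_0$ positions. Hence $\deg Q\le D/D_0$, and $D=\Omega(n^{7/6})$.
\end{proof}

Property (d) hides the input from each single weight, but products of weights could still reveal it. The following lemma, proved in the appendix, removes this leak at a small cost.

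\begin{lemma}[Linearization]\label{lem:lin}
Let $Z$ be a finite set of rational vectors, $\ell\ge2$ an integer, and $\eta>0$. There are finitely supported distributions $\nu_z$, $z\in Z$, such that $\E_{\tilde z\sim\nu_z}\|\tilde z-z\|_1\le\eta$ and every moment of $\nu_z$ of order at most $\ell$ is an affine function of $z$.
\end{lemma}

\subsection{Analysis}

A \emph{noisy equation of arity $k$} for a secret $v\in\{\pm1\}^M$ consists of a uniformly random tuple of $k$ distinct indices and the product of the corresponding entries of $v$, negated with probability $1/4$.

\begin{assumption}[Noisy XOR]\label{as:xor}
There is an integer $c\ge3$ such that, for every sufficiently large fixed $k$, every randomized polynomial-time algorithm that receives $\lceil M^{k/c}\rceil$ independent noisy equations of arity $k$ for a uniform secret outputs the secret with probability $o(1)$.
\end{assumption}

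This is a weak form of the usual noisy XOR, or sparse LPN, conjecture \cite{Feige,Alek}. Known polynomial-time algorithms need about $M^{k/2}$ equations; see \cite{BBTV} for algorithms and evidence of hardness. As usual, Gaussian variables are represented to polynomially many bits, and we suppress the negligible rounding error.

\begin{theorem}\label{thm:hard}
Suppose that Assumption~\ref{as:xor} holds. Let $0<\epsilon<1$ and $\Delta=\delta=1/(4N)$. No polynomial-time commit rule that uses $t=\lfloor N^{2-\epsilon}/\delta^2\rfloor$ sweeps outputs $m^*$ with probability at least $1/2$ on every market in $\mathcal I(N,\Delta,\delta)$ for all large $N$. This holds even if the rule is given all rankings.
\end{theorem}

\begin{proof}
We use such a rule to recover a secret $v$. Take the gadget of Lemma~\ref{lem:gadget} with $\lambda$ so large that $\kappa=\lfloor D/(8c^2)\rfloor$ is at least $8C/\epsilon$ and Assumption~\ref{as:xor} applies to $k=4c\kappa$. We receive $M^{4\kappa}$ equations. Set
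\[
L=M^\kappa,\qquad\ell=\lceil8/\epsilon\rceil,\qquad\sigma=L^{1/\ell}.
\]
Then $M^C\le L^{\epsilon/8}$ and $\sigma\le L^{\epsilon/8}$. Constants below may depend on the gadget and on $\epsilon$. We guess $v_1,\dots,v_k$ at random, and condition on the guess being correct.

Let $\psi(x)$ be the restriction of $u_x$ to the non-anchors, and let $\mathcal A=\{A\subseteq[d]:|A|>D\}$. By (d),
\[
\psi(x)=\hat\psi(\emptyset)+\sum_{A\in\mathcal A}\hat\psi(A)\prod_{i\in A}x_i .
\]
Let $\beta_A=2^{-\lceil|A|/k\rceil}$. Let $Z$ consist of all vectors $\psi(x)$ and all vectors $\hat\psi(\emptyset)\pm|\mathcal A|\hat\psi(A)/\beta_A$. Apply Lemma~\ref{lem:lin} with $\eta=1/(4|P|)$.

\emph{Step 1: a market that encodes the secret.}
Draw $L$ independent uniform $d$-tuples of distinct indices from $\{k+1,\dots,M\}$, and let $x_j$ be the restriction of $v$ to the $j$-th tuple. Take one copy of $P$ for each tuple. Merge two copies of the same anchor whenever their tuples have the same indices at all bits that the anchor reads. The resulting digraph is acyclic, since every arc goes upward in $P$. It has $N/2$ vertices, where $2L\le N\le2|P|L$. The sets $S_{x_j}$ agree on merged vertices, so together they form a closed set $S$.

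Give the non-anchors of copy $j$ the weights $\tilde z_j\sim\nu_{\psi(x_j)}$, independently for each $j$. Give each merged anchor the sum of the constant weights of its copies. Call these weights $\omega$, and put $e_j=\|\tilde z_j-\psi(x_j)\|_1$.

There are at most $|P|M^C$ possible merged anchors, and each lies in a given copy with probability at least $M^{-C}$. Given the tuples and $v$, the $e_j$ are independent and bounded, with means at most $\eta$. By the Chernoff and Hoeffding bounds, the following all hold with probability $1-o(1)$:
\begin{itemize}
\item every index above $k$ occurs in some tuple;
\item every merged anchor lies in at least $L/(2M^C)$ copies;
\item the average of $e_j$ over the copies containing any one merged anchor is at most $1/(2|P|)$.
\end{itemize}
Assume this event, and let $X\ne S$ be closed. If $X$ differs from $S$ on copy $j$, then it loses at least $1-e_j$ there, by (c). By (b), it also differs from $S$ on an anchor of that copy. A copy has at most $|P|$ anchors, so
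\[
\omega(S)-\omega(X)\ \ge\sum_{\text{anchors }g\in X\triangle S}\ \ \sum_{j:\ g\text{ in copy }j}\Big(\frac1{|P|}-e_j\Big)\ \ge\ \frac{L}{4|P|M^C}.
\]
Multiply the weights by $\theta=4|P|M^C\delta/L$. The gap is now at least $\delta$, and each weight is $O(M^C\delta)=o(1)$. Lemma~\ref{lem:market} gives a market in $\mathcal I(N,\Delta,\delta)$ whose optimum corresponds to $S$. By (a), this optimum reveals every $x_j$, and hence $v$.

\emph{Step 2: sweeps from noisy weights.}
Suppose that we have the tuples and the vectors $Y_j=\tilde z_j+\sigma\xi_j$, where the $\xi_j$ are independent standard Gaussian vectors. The tuples determine all rankings, and all utilities except the one that carries the weight of each non-anchor. For each of these utilities, $Y_j$ gives an unbiased Gaussian observation of variance $\theta^2\sigma^2$. Moreover,
\[
t\,\theta^2\sigma^2=O(M^{2C}\sigma^2L^{-\epsilon})=O(L^{-\epsilon/2})\le1 .
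\]
Add independent noise to raise the variance to $1/t$, and then draw $t$ unit-variance Gaussian samples conditioned on having the result as their average. This conditional law does not depend on the unknown mean. We thereby generate $t$ sweeps of the market with the correct distribution, and the rule recovers $v$ with probability at least $1/2-o(1)$.

\emph{Step 3: equations of other arities.}
For $0\le i\le2\kappa$, keep the equations whose last $i$ indices are $1,\dots,i$ and whose other indices exceed $k$. Dividing out the known entries gives noisy equations of arity $k-i$ on the indices above $k$. With probability $1-o(1)$, we obtain $\Omega(M^{2\kappa})=\Omega(L^2)$ equations of each such arity.

Every integer $s>D$ is a sum of $\lceil s/k\rceil$ integers in $[k-2\kappa,k]$. Indeed, $s\ge2ck$, so
\[
\lceil s/k\rceil(k-2\kappa)\le(s+k)\big(1-1/(2c)\big)\le s\le\lceil s/k\rceil k .
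\]

\emph{Step 4: noisy weights from equations.}
For each $j$, choose $A\in\mathcal A$ uniformly. Take $\lceil|A|/k\rceil$ unused equations whose arities sum to $|A|$. Write their indices in the positions $A$ of a $d$-tuple, and fill the other positions with uniform indices above $k$. Repeat with the same $A$ until all $d$ indices are distinct. With probability $1-o(1)$, this consumes $O(L)$ equations in total.

The tuple is uniform and independent of $A$. Given $v$, the tuple and $A$, the product $y$ of the signs of the equations has mean $\beta_A\prod_{i\in A}(x_j)_i$. Therefore
\[
z'_j=\hat\psi(\emptyset)+y\,|\mathcal A|\,\hat\psi(A)/\beta_A\in Z
\]
has mean $\psi(x_j)$ given $v$ and the tuple. Draw $\tilde z'_j\sim\nu_{z'_j}$, and set $Y'_j=\tilde z'_j+\sigma\xi_j$. By Lemma~\ref{lem:lin}, $\tilde z'_j$ and $\tilde z_j$ have the same conditional moments up to order $\ell$.

Both take values in a fixed finite set. Let $\varphi$ be the standard Gaussian density. For $z$ in that set, the Taylor polynomial of order $\ell$ of $z\mapsto\varphi(\cdot-z/\sigma)$ has error $O(\sigma^{-\ell-1})$ in $L^1$, and its expectation depends only on those moments. So the conditional laws of $Y'_j$ and $Y_j$ are within $O(\sigma^{-\ell-1})$ in total variation. Over all $L$ copies, the distance is $O(L\sigma^{-\ell-1})=O(1/\sigma)=o(1)$.

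We can thus run Step 2 on the $Y'_j$. The whole procedure takes time polynomial in $M$, and recovers $v$ with probability at least $2^{-k}(1/2-o(1))$. This contradicts Assumption~\ref{as:xor}.
\end{proof}

\section{Learning Maximin (Rawlsian) Stable Matching}\label{sec:maximin}

A maximin stable matching maximizes the smallest utility of any participant. For this objective, \cite[Theorem 4]{HZ} states a bound of $O(\Gamma^{-2}\log(N/\alpha))$ sweeps. Here $\Gamma$ is the smallest nonzero difference between two utilities of agents, or between two utilities of arms. This gap never compares an agent with an arm, and the next example shows that the bound fails for that reason.

\begin{example}
Let $y=1/2\pm\epsilon$ with $0<\epsilon\le1/4$, and consider the following utilities:
\begin{align*}
a_1&:\ b_1\,(1)\succ b_2\,(y), & b_1&:\ a_2\,(1)\succ a_1\,(1/2),\\
a_2&:\ b_2\,(1)\succ b_1\,(y), & b_2&:\ a_1\,(1)\succ a_2\,(1/2).
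\end{align*}
For either sign, $\Gamma\ge1/4$. Both matchings are stable, with smallest utilities $1/2$ and $y$, so the sign decides which is maximin. One round contributes at most $4\epsilon^2$ to the divergence between the two markets. Any algorithm therefore needs $\log(1/(4\alpha))/(4\epsilon^2)$ rounds, which is unbounded as $\epsilon\to0$.
\end{example}

The repair is simple. Let $\Gamma'$ be the smallest nonzero difference among all $2N^2$ utilities. Estimates with error below $\Gamma'/2$ preserve every strict comparison, so the plug-in rule finds a maximin stable matching after $O(\Gamma'^{-2}\log(N/\alpha))$ sweeps. This is optimal for $\Gamma'\le1/(4N)$. Indeed, in the second family of Theorem~\ref{thm:lower}, the stable matching is unique and $\Gamma'=\Delta$. Hence the Rawlsian objective has no statistical--computational gap.

\section{Concluding Remarks}

We have determined how long ETC must explore to find the utilitarian-optimal stable matching. The welfare term in the bound of Hosseini and Zhang can be improved by a factor of $N$ and no more. Under the noisy XOR assumption, it cannot be improved by any power of $N$ in polynomial time.

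Two questions remain. First, Theorem~\ref{thm:hard} concerns round-robin exploration. In our hard markets only $O(N)$ utilities are unknown, and an algorithm that concentrates its samples on them escapes the bound. So the theorem says nothing about efficient adaptive algorithms. Second, we do not know the best running time for sample sizes between $N/\delta^2$ and $N^2/\delta^2$.

\appendix
\section{Additional Proofs and Technical Lemmas}

The following lemma is a version of the one-sided dual witness for element distinctness \cite{BT15}.

\begin{lemma}\label{lem:ed}
Fix $0<\tau<1$, and consider strings of length $n$ over an alphabet of size at least $n$. Let $\pi_0$ be uniform on the collision-free strings. There are distributions $\pi,\pi'$ on strings with a collision such that $\pi$ and $(1-\tau)\pi_0+\tau\pi'$ give the same expectation to all functions of degree at most $D_0$, where $D_0=\Omega(n^{2/3})$.
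\end{lemma}

\begin{proof}
Suppose that no such pair exists for a given $D_0$. As $\pi$ and $\pi'$ vary, the two expectation functionals range over disjoint compact convex sets. Separating them gives a function $q$ of degree at most $D_0$ with
\[
\min q>(1-\tau)\E_{\pi_0}q+\tau\max q,
\]
where the extremes are taken over strings with a collision. Averaging $q$ over simultaneous renamings of the alphabet preserves this inequality, and makes $q$ constant on collision-free strings. Subtract this constant. Now $\min q>\tau\max q$, which forces $\max q>0$, so we may scale to $\max q=1$. Then $(1-q)^{\lceil2/\tau\rceil}$ equals $1$ on collision-free strings and lies in $[0,e^{-2}]$ on the others. By (F1), $\lceil2/\tau\rceil D_0=\Omega(n^{2/3})$. The pair therefore exists when $D_0$ is a small enough constant multiple of $n^{2/3}$.
\end{proof}

\subsection{The Proof of Lemma~\ref{lem:lin}}

Moment matching is a standard tool for statistical lower bounds; see \cite{CL}. Here we adjust the higher moments with rare, large values.

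\begin{proof}
For a large integer $R$, let $c_0,\dots,c_\ell$ solve the Vandermonde system
\[
\sum_{j=0}^\ell c_j(jR)^i=\begin{cases}0,&i=0,1,\\1,&2\le i\le\ell.\end{cases}
\]
Dividing equation $i$ by $R^i$ shows that $c_j=O(R^{-2})$. Write $[z]$ for the point mass at $z$, and consider the measure
\[
[z]+\sum_{z'\in Z}\sum_{j=0}^\ell|c_j|\,[jRz']-\sum_{j=0}^\ell c_j\,[jRz].
\]
It is nonnegative, and its total mass does not depend on $z$. Let $\nu_z$ be its normalization. The middle term does not depend on $z$. On a monomial of degree $1$, the last term vanishes. On a monomial of degree $2,\dots,\ell$, the first and last terms cancel. So all moments of order at most $\ell$ are affine in $z$.

The mass away from $z$ is $O(R^{-2})$, and lies at distance $O(R)$ from $z$. Hence $\E\|\tilde z-z\|_1=O(1/R)$, which is at most $\eta$ for large $R$.
\end{proof}

\end{document}
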